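# Counting Markov Blanket Structures Under Any Limit on the Number of Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that predict a single target variable can search among Markov blanket (MB) structures instead of Bayesian network (BN) structures. Visweswaran and Cooper counted MB structures and observed, for up to 22 variables, that the ratio of BN structures to MB structures seems to grow exponentially. We prove that for $n$ variables this ratio is asymptotic to $\kappa n2^n$, where $\kappa=0.049465\ldots$ is explicit. We then count MB structures in which no node has more than $k$ parents, both exactly and by an asymptotic formula that is uniform in $k$. This determines the ratio to within a factor $1+o(1)$ whether $k$ is fixed or grows at any rate. The ratio changes behavior in a window of width $\sqrt n$ around $k=n/2$, and it is superexponential whenever $k=o(n)$.

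## 1. INTRODUCTION

In many learning problems only one variable has to be predicted. In a Bayesian network (BN), the distribution of this target given all other variables depends only on its parents, its children and the other parents of its children. These form its *Markov blanket* (MB) (Pearl 1988). Several classifier learning methods therefore search only among graphs that describe the MB (Acid, de Campos et al. 2005; Mihaljević, Bielza et al. 2018).

Visweswaran and Cooper (2014) measured how much this shrinks the search space. They gave a formula for the number of MB structures, and their table suggested that the ratio of BN structures to MB structures increases exponentially. Li, Korb et al. (2021) later counted MB polytrees. We know of no earlier proof of the observed growth. Moreover, practical algorithms usually limit the number of parents of each node. BN structures under such a limit have been counted exactly (OEIS 2026), but we know of no asymptotic formula for them and of no count of the corresponding MB structures.

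We determine both counts, and their ratio, for every limit $k$. Without a limit, a short generating function argument shows that the ratio is asymptotic to $\kappa n2^n$. Our main result is an asymptotic formula for the two counts with relative error $O(n^{-1/3})$, uniformly in $k$. It shows that the limit changes the comparison substantially. For example, for fixed $k\ge3$ the ratio is asymptotic to a constant times

$$\frac{n!\,n^{7/6}}{(k-1)^n}\exp\Big(-\sigma\big[(k-1)^{2/3}-(k-2)^{2/3}\big]n^{1/3}\Big),\qquad \sigma=5.567\ldots$$

Several ideas in the proof come from earlier work. Our encoding of graphs by walks is a form of the correspondence with generalized parking functions used by Priez (2014) for acyclic automata, and by Gruda and Peled (2026) for acyclic graphs of fixed out-degree. Elvey Price, Fang et al. (2021) used Airy trial functions to find a factor $\exp(-cn^{1/3})$ in the number of compacted trees. Ghosh Dastidar and Wallner (2024) did the same for relaxed trees of any fixed arity. Leading constants in formulas of this type were recently obtained for tree-child networks (Pons Viver 2026; arXiv:2612.06641). These Airy-type results concern other families of graphs, with fixed degrees. To let $k$ vary freely, we follow the exact leading eigenvector of a slowly changing operator, as in the adiabatic theorem (Kato 1950; Berry 1984).

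Sections 2 and 3 give the background on BNs and MBs. Section 4 counts MB structures exactly, and Section 5 counts both kinds of structure asymptotically. Section 6 compares the counts, and Section 7 summarizes the results.

## 2. BAYESIAN NETWORKS

A *BN structure* is a directed acyclic graph (DAG) on $n$ labeled nodes. Let $BN(n)$ be the number of BN structures, and let $BN_k(n)$ be the number in which every node has at most $k$ parents. A node with $j$ candidate parents has

$$S_k(j)=\sum_{i=0}^{k}\binom ji$$

possible parent sets. Robinson's (1973) inclusion–exclusion over childless nodes gives

$$BN_k(n)=\sum_{j=1}^n(-1)^{j+1}\binom nj S_k(n-j)^j\,BN_k(n-j),\qquad BN_k(0)=1. \tag{1}$$

For $0<r<1$, let $E(x,r)=\sum_{m\ge0}r^{\binom m2}x^m/m!$, and let $\rho(r)$ be the smallest positive zero of $E(-x,r)$. We use the classical facts that

$$\sum_{n\ge0}\frac{BN(n)\,x^n}{n!\,2^{\binom n2}}=\frac1{E(-x,1/2)}, \tag{2}$$

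that $\rho=\rho(1/2)=1.488078\ldots$ is a simple zero of the denominator, and that all its other zeros have larger modulus (Robinson 1973; Stanley 1973; Bender, Richmond et al. 1986).

Let $-a=-2.338\ldots$ and $-(a+b)=-4.087\ldots$ be the two largest zeros of the Airy function $\mathrm{Ai}$. Our formulas involve

$$\mu(q)=\frac1{q\,\rho(1-q)},\qquad \kappa=\frac1{2\rho\,E(2\rho,1/2)}=0.049465\ldots,\qquad \sigma=\frac{3a}{2^{1/3}}. \tag{3}$$

## 3. MARKOV BLANKETS

Fix a target node $T$. An *MB structure* is a DAG in which every arc ends at $T$ or at a child of $T$. Thus the parents of $T$, the spouses that are not children of $T$, and the nodes outside the blanket have no incoming arcs. These are the structures counted by Visweswaran and Cooper (2014).

Let $MB(n)$ be the number of MB structures on $n$ nodes, including $T$. Let $MB_k(n)$ be the number in which every node has at most $k$ parents. A child of $T$ then has at most $k-1$ parents besides $T$. The limit has no effect when $k\ge n-1$.

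## 4. COUNTING MARKOV BLANKET STRUCTURES

**Theorem 1.** *For $k,n\ge1$,*

$$MB_k(n)=S_k(n-1)+\sum_{j=1}^{n-1}(-1)^{j+1}\binom{n-1}{j}S_{k-1}(n-1-j)^j\,MB_k(n-j). \tag{4}$$

*Proof.* Call a child of $T$ *terminal* if it has no children. The number of structures in which $j$ given nodes are terminal children is $S_{k-1}(n-1-j)^jMB_k(n-j)$. By inclusion–exclusion, the sum in Equation 4 counts the structures with a terminal child. By acyclicity, the remaining structures are those in which $T$ has no children, and there are $S_k(n-1)$ of them. ∎

For example, $MB_2(4)=7+135-36+1=107$, whereas $MB(4)=153$. If the binomial coefficients and powers are tabulated, Equation 4 takes $O(n^2)$ arithmetic operations for any $k$.

For asymptotics we need a sum of positive terms. Let $D_k(m,n)$ count the DAGs on $n$ nodes, with at most $k$ parents per node, in which $m$ specified nodes have no parents. Choose the $m$ non-target nodes that are not children of $T$, and then choose the parents of $T$ among them. This gives

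$$MB_{k+1}(n+1)=\sum_{m=0}^n\binom nm S_{k+1}(m)\,D_k(m,n),\qquad BN_k(n)=D_k(0,n). \tag{5}$$

Without a limit, $D_k(m,n)$ becomes $2^{m(n-m)}BN(n-m)$, and Equation 5 reduces to the formula of Visweswaran and Cooper.

## 5. COUNTING STRUCTURES IN LARGE DOMAINS

Let $k\ge2$. For $j\ge0$ put

$$s_j=S_{k-1}(j),\qquad q_j=1-\frac{s_j}{s_{j+1}}=\frac{S_{k-2}(j)}{S_{k-1}(j+1)},\qquad \varepsilon_j=-\log(1-q_j),\qquad \tau_j=j+k.$$

In this section the positive constants $c,C$, and those implied by $O$ and $\asymp$, are absolute. In particular, they do not depend on $k$.

**Theorem 2.** *There are numbers $\Lambda_k,\Lambda_k'\in[c,C]$ and a continuous positive function $B$ on $(0,1/2]$, with $B(q)/\sqrt q$ tending to a positive limit as $q\to0$, such that the following holds. Let*

$$W_k(n)=n!\,B(q_{n-1})\prod_{j=0}^{n-2}s_j\,\mu(q_j). \tag{6}$$

*Then, for all $k\ge2$ and $n\ge1$,*

$$BN_k(n)=\big(\Lambda_k+O(n^{-1/3})\big)W_k(n),\qquad MB_{k+1}(n+1)=\big(\Lambda'_k+O(n^{-1/3})\big)W_k(n). \tag{7}$$

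We derive Equation 7 by writing $D_k(m,n)$ as a product of operators, analyzing one operator, and then analyzing the product.

### 5.1 Structures as walks

Let $\xi+1$ be a Poisson variable with mean 1. For $\varepsilon\ge0$, define an operator on $\ell^2(\{0,1,\ldots\})$ by the matrix

$$A_\varepsilon(h,l)=e^{-\varepsilon h}\,\mathbb P(\xi=h-l).$$

Its norm is at most 1.

**Lemma 1.** *Let $v_m(h)=S_k(m)^{h+1}s_m^{-h}/(h+1)!$. For $0\le m<n$,*

$$D_k(m,n)=(n-m)!\,\Big(\prod_{j=m}^{n-2}e\,s_j\Big)\,\big[A_{\varepsilon_{n-2}}\cdots A_{\varepsilon_m}v_m\big](0). \tag{8}$$

*Proof.* List the $m$ specified nodes. Call any other node *ready* once all its parents are listed, and repeatedly append the smallest ready node not yet listed. For $m\le i<n$, let $n_i$ nodes become ready when the list has length $i$, and put $h_i=n_m+\cdots+n_i-(i-m+1)$. Then $h_i\ge0$ and $h_{n-1}=0$.

Conversely, any such sequence arises from $(n-m)!/\prod n_i!$ assignments of times to nodes, and each assignment determines the list. A node with time $m$ has $S_k(m)$ possible parent sets. A node with time $i>m$ must have the $i$th listed node as a parent, so it has $s_{i-1}$ possible parent sets. Since $n_m=h_m+1$ and $n_i=h_i-h_{i-1}+1$ for $i>m$,

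$$\frac{S_k(m)^{n_m}}{n_m!}\prod_{i=m+1}^{n-1}\frac{s_{i-1}^{n_i}}{n_i!}=v_m(h_m)\prod_{i=m+1}^{n-1}e\,s_{i-1}A_{\varepsilon_{i-1}}(h_i,h_{i-1}).$$

Summing over the $h_i$ gives Equation 8. ∎

Write $K=k-1$. Let $\bar q_j$ denote $q_j$ with $k$ replaced by $k-1$, where $\bar q_j=0$ if $k=2$. Pascal's rule gives, for $j\ge1$,

$$q_j=(1-q_j)q_{j-1}+q_j\bar q_{j-1},\quad\text{that is,}\quad q_j-\bar q_{j-1}=\frac{1-q_j}{q_j}(q_{j-1}-q_j). \tag{9}$$

**Lemma 2.** *We have $q_j=1/2$ for $j<K$. For all $j$, $q_j\asymp k/\tau_j$ and $0\le\log(q_j/q_{j+1})\le C/\tau_j$. The last two statements also hold for $\varepsilon_j$.*

*Proof.* Choose a uniformly random subset of $\{1,\ldots,j+1\}$ with at most $K$ elements. It contains a given element with probability $q_j$, so its mean size is $(j+1)q_j$. Lowering $K$ cannot raise this mean. Hence $\bar q_j\le q_j$, and Equation 9 shows that $q_j$ is nonincreasing.

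The mean size is nondecreasing in $j$, because $\binom{j+2}i/\binom{j+1}i$ increases with $i$. Thus $q_j/q_{j+1}\le(j+2)/(j+1)$. The mean equals $(j+1)/2$ for $j<K$, so it lies in $[K/2,K]$ for $j\ge K-1$. This proves the statements about $q_j$. They transfer to $\varepsilon_j$ because $q_j\le1/2$. ∎

### 5.2 The leading eigenvalue

Below, primes on operators, eigenvalues and eigenvectors denote derivatives in $\varepsilon$. The expansion in part (i) is a form of the asymptotics of $\rho(r)$ found by Dovgal, de Panafieu et al. (2020). We reprove it because we also need the eigenvectors.

**Lemma 3.** *Let $0<\varepsilon\le\log2$ and $A=A_\varepsilon$. The spectral radius of $A$ is $\lambda=\mu(1-e^{-\varepsilon})/e\ge1/e$. There are positive vectors $f,g$ with $Af=\lambda f$, $A^*g=\lambda g$ and $\|f\|=\langle f,g\rangle=1$. These and $\lambda$ are smooth in $\varepsilon$. With $\hat A=A/\lambda$:*

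(i) *$\log\lambda=-\frac\sigma3\varepsilon^{2/3}+\frac76\varepsilon+O(\varepsilon^{7/6})$ and $\lambda'=O(\varepsilon^{-1/3})$.*

(ii) *There is an absolute integer $M$ such that $\|\hat A^Mw\|\le(1-c\varepsilon^{2/3})\|w\|$ whenever $w\perp g$.*

(iii) *$\|g\|=O(1)$, $\|f'\|+\|g'\|+\|\hat A'\|=O(1/\varepsilon)$, and $\langle f',g\rangle=O(\varepsilon^{-5/6})$.*

(iv) *$f(0)\sim e\sqrt{\varepsilon/2}$ as $\varepsilon\to0$.*

*Proof.* **Step 1: the eigenvalue.** The matrix $A$ is Hilbert–Schmidt, nonnegative and irreducible, and its diagonal is positive. By the Perron–Frobenius theorem for compact operators (Schaefer 1974, Chapter V), its spectral radius $\lambda\ge A(0,0)=1/e$ is an algebraically simple eigenvalue with positive left and right eigenvectors. The rest of the spectrum has smaller modulus. Since $A_\varepsilon$ is analytic in operator norm for $\varepsilon>0$, the quantities $\lambda,f,g$ are smooth (Kato 1966).

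Put $r=e^{-\varepsilon}$ and $\varphi(x)=E(-x,r)$. Then $\varphi'(x)=-\varphi(rx)$, and Taylor expansion about $x$ gives

$$\varphi(rx)=\sum_{j\ge0}\frac{((1-r)x)^j}{j!}\,r^{\binom j2}\varphi(r^jx).$$

The term $j=1$ shows that $\varphi$ cannot be positive on all of $(0,\infty)$, so $\rho(r)$ exists. Let $\theta=(1-r)\rho(r)$. Taking $x=r^l\rho(r)$ shows that the positive $\ell^2$ vector

$$l\mapsto\theta^l\,r^{\binom l2}\varphi\big(r^{l+1}\rho(r)\big)$$

is an eigenvector of $A^*$ with eigenvalue $1/(e\theta)$. Pairing it with $f$ gives $\lambda=1/(e\theta)$, as claimed.

On any interval $[\varepsilon_*,\log2]$ with $\varepsilon_*>0$, parts (i)–(iii) follow from continuity and compactness. We may therefore assume that $\varepsilon$ is small. Put $\delta=(2\varepsilon)^{1/3}$.

**Step 2: an energy inequality.** The operator $-d^2/dt^2+t$ on $(0,\infty)$, with zero boundary value, has discrete spectrum with lowest eigenvalues $a$ and $a+b$. Its normalized first eigenfunction is $\Gamma(t)=\mathrm{Ai}(t-a)/\mathrm{Ai}'(-a)$ (Vallée and Soares 2004). Thus $\Gamma''=(t-a)\Gamma$, $\Gamma(0)=0$ and $\Gamma'(0)=1$.

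Set $\gamma(h)=\delta^{1/2}\Gamma(\delta(h+1))$, so that $\|\gamma\|=1+O(\delta)$. We claim that every real vector $x$ satisfies

$$(1+C\delta^3)\|x\|^2\ge(1+a\delta^2)\|Ax\|^2+b\delta^2\big(\|Ax\|^2-\langle Ax,\gamma\rangle^2\big). \tag{10}$$

Extend $x$ by zero to $\mathbb Z$, and let $y$ be its convolution with the law of $\xi$. Let $\nabla$ be the difference operator. Since $|\mathbb Ee^{it\xi}|^2=\exp(-|e^{it}-1|^2)$ and $e^s\ge1+s$, Parseval's identity gives $\|x\|^2\ge\|y\|^2+\|\nabla y\|^2$.

Put $z(h)=e^{-\varepsilon\max(h,0)}y(h)$. Then $z$ vanishes for $h\le-2$ and equals $Ax$ for $h\ge0$. Also $\|\nabla z\|\le\|\nabla y\|+\varepsilon\|y\|$, and $y(h)^2\ge(1+\delta^3h)z(h)^2$. Hence

$$(1+C\delta^3)\|x\|^2\ge\|z\|^2+Q,\qquad Q=\|\nabla z\|^2+\delta^3\sum_h(h+2)z(h)^2.$$

Let $Z$ be the piecewise linear function on $[0,\infty)$ with $Z(h+2)=z(h)$. Then $Z(0)=0$, and

$$\int Z'^2=\|\nabla z\|^2,\qquad \int Z^2=\|z\|^2-\tfrac16\|\nabla z\|^2,\qquad \int tZ^2\le\sum_h(h+2)z(h)^2.$$

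Moreover, $\int Z(t)\delta^{1/2}\Gamma(\delta t)\,dt=\langle Ax,\gamma\rangle+O(\delta\|z\|)$. Expanding $Z$ in the eigenfunctions of $-d^2/dt^2+\delta^3t$ therefore gives

$$Q\ge(a+b)\delta^2\big(\|z\|^2-Q/6\big)-b\delta^2\langle Ax,\gamma\rangle^2-C\delta^3\|z\|^2.$$

Solving for $Q$ and using $\|Ax\|\le\|z\|\le\|x\|$ proves Equation 10.

**Step 3: the eigenvectors.** Let $F(t)=e^{-\delta^2t/2}\Gamma(t)$. Because $\Gamma(0)=0$,

$$(A^*\gamma)(l)=\delta^{1/2}e^{\varepsilon}\,\mathbb EF\big(\delta(l+1)+\delta\xi\big).$$

We have $\mathbb E\xi=0$ and $\mathbb E\xi^2=\mathbb E\xi^3=1$, and the derivatives of $F$ decay exponentially. Taylor's theorem gives, in $\ell^2$,

$$A^*\gamma=\big(1-\tfrac a2\delta^2+\tfrac12\delta^3\big)\gamma+\tfrac16\delta^3\gamma_3+O(\delta^4), \tag{11}$$

where $\gamma_3(h)=\delta^{1/2}\Gamma'''(\delta(h+1))$. Integration by parts gives $\int\Gamma\Gamma'''=1/2$, so $\langle\gamma,\gamma_3\rangle=1/2+O(\delta)$.

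The cone $\{x:\langle x,\gamma\rangle\ge\|x\|/2\}$ is invariant under $A$. Indeed, for a unit vector $x$ in it, Equation 11 gives $2\langle Ax,\gamma\rangle\ge1-a\delta^2/2-C\delta^3$. If $\|Ax\|>2\langle Ax,\gamma\rangle$, then the right side of Equation 10 is at least $1+3b\delta^2/4-O(\delta^3)$, which is impossible.

The cone contains $\gamma$, and $\hat A^j\gamma\to\langle\gamma,g\rangle f$, so it contains $f$. Pairing Equation 11 with $f$ now gives $\lambda=1-a\delta^2/2+O(\delta^3)$.

It follows from Equation 10 that any nonnegative unit vector $x$ with $\|Ax\|\ge\lambda$ satisfies

$$\|Ax\|^2=\lambda^2+O(\delta^3),\qquad Ax=\gamma+O(\delta^{1/2}).$$

Both $x=f$ and $x=g/\|g\|$ have $\langle Ax,x\rangle=\lambda$. They therefore qualify, and they satisfy $\|Ax-\lambda x\|^2=\|Ax\|^2-\lambda^2=O(\delta^3)$. Consequently

$$f=\gamma+O(\delta^{1/2}),\qquad g=\gamma+O(\delta^{1/2}). \tag{12}$$

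Pairing Equation 11 with $f$ once more gives $\lambda=1-\frac a2\delta^2+\frac7{12}\delta^3+O(\delta^{7/2})$. This is the expansion in (i).

If $w\perp g$, then $Aw\perp g$, so $\langle Aw,\gamma\rangle^2=O(\delta)\|Aw\|^2$. Equation 10 gives $\|\hat Aw\|\le(1-c\delta^2)\|w\|$. This proves (ii). It also shows that $\lambda-A$ has an inverse of norm $O(\delta^{-2})$ on $g^\perp$.

**Step 4: derivatives.** Let $H$ denote multiplication by $h$. Each of $x=f$ and $x=e^{-\varepsilon H}g$ satisfies an equation $\lambda e^{\varepsilon H}x=Px$ on $h\ge0$, where $P$ is convolution with the law of $\xi$ or $-\xi$. Iterating this equation shows that $x$ decays faster than every exponential.

For $X=e^{\delta H}x$, Young's inequality gives

$$\lambda\|e^{\varepsilon H}X\|\le\mathbb Ee^{\pm\delta\xi}\,\|X\|=(1+O(\delta^2))\|X\|.$$

Hence $\sum_h(\delta h-C)X(h)^2\le0$. Splitting the sum at $\delta h=C+1$ shows that $\|X\|=O(1)$, and then $\|e^{\varepsilon H}X\|=O(1)$ as well. Thus $\|Hf\|+\|Hg\|=O(1/\delta)$.

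Since $A'=-HA$, we get $\lambda'=-\lambda\langle Hf,g\rangle=O(1/\delta)$ and $\|\hat A'\|=O(1/\varepsilon)$. Differentiating the eigenvector equations gives

$$(\lambda-A)f'=-\lambda Hf-\lambda'f,\qquad(\lambda-A^*)g'=-A^*Hg-\lambda'g.$$

Both right sides are $O(1/\delta)$. The inverse bound from Step 3, together with $\langle f',f\rangle=0$, gives $\|f'\|=O(\delta^{-3})$. The same bound gives $\langle w,g'\rangle=O(\delta^{-3}\|w\|)$ for $w\perp g$. Since $\langle f,g'\rangle=-\langle f',g\rangle$, we obtain $\|g'\|=O(\delta^{-3})$.

Finally, $\langle f',g\rangle=\langle f',g-f\rangle=O(\varepsilon^{-5/6})$ by Equation 12. This completes (i) and (iii).

**Step 5: the entry $f(0)$.** The convolution of $f$ with the law of $\xi$ equals $f(0)/e$ at $h=-1$, and equals $\lambda e^{\varepsilon h}f(h)$ at $h\ge0$. Summing it against $e^{-t}$, where $t=\delta(h+1)$, gives

$$\frac{f(0)}e=\sum_{h\ge0}f(h)e^{-t}\big(\mathbb Ee^{-\delta\xi}-\lambda e^{\varepsilon h}\big)=\sum_{h\ge0}f(h)\Big(\tfrac{\delta^2}2(1+a-t)e^{-t}+O(\delta^3e^{-t/2})\Big).$$

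By Equation 12 this is $\frac12\delta^{3/2}\big(\int_0^\infty(\Gamma-\Gamma'')e^{-t}dt+o(1)\big)$. The integral equals $\Gamma'(0)=1$, which proves (iv). ∎

### 5.3 Products of operators

Define

$$\beta(\varepsilon)=\exp\int_\varepsilon^{\log2}\langle f'_t,g_t\rangle\,dt,\qquad B(1-e^{-\varepsilon})=\beta(\varepsilon)f_\varepsilon(0).$$

By Lemma 3(iii), $\beta$ extends to a continuous positive function on $[0,\log2]$. By Lemma 3(iv), $B$ has the properties stated in Theorem 2. From now on, a subscript $j$ on $\hat A,f,g$ or $\beta$ means evaluation at $\varepsilon_j$.

**Lemma 4.** *Let $x_m=v$ and $x_{j+1}=\hat A_jx_j$ for $j\ge m$. There is a linear functional $L_{k,m}$ of norm $O(1)$, nonnegative on nonnegative vectors, such that for all $j\ge m$,*

$$x_j(0)=B(q_j)\Big(L_{k,m}(v)+O\big((m+1)(j+1)^{-1/3}\|v\|\big)\Big). \tag{13}$$

*Moreover, $L_{k,0}(v_0)\ge c$.*

*Proof.* Take $\|v\|=1$. Write $x_j=\beta_jy_jf_j+w_j$, where $y_j$ is a scalar and $w_j\perp g_j$. Put $\omega_j=\|w_j\|$. Then

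$$\beta_{j+1}y_{j+1}=\beta_jy_j\langle f_j,g_{j+1}\rangle+\langle\hat A_jw_j,\,g_{j+1}-g_j\rangle.$$

By Lemmas 2 and 3(iii), each of $f_j$, $g_j$ and $\hat A_j$ changes by $O(1/\tau_j)$ in one step. Also

$$\langle f_j,g_{j+1}\rangle=1+\int_{\varepsilon_{j+1}}^{\varepsilon_j}\langle f'_t,g_{j+1}\rangle\,dt=\frac{\beta_{j+1}}{\beta_j}+O(\tau_j^{-2}).$$

Therefore

$$y_{j+1}-y_j=O\Big(\frac{|y_j|}{\tau_j^2}+\frac{\omega_j}{\tau_j}\Big),\qquad w_{j+1}=\hat A_jw_j+O\Big(\frac{|y_j|+\omega_j}{\tau_j}\Big). \tag{14}$$

Iterate $M$ times and apply Lemma 3(ii). Since $\varepsilon_j\ge c/\tau_j$, the error $O(\omega_j/\tau_j)$ is absorbed by the contraction once $\tau_j$ exceeds an absolute constant. From then on,

$$|y_{j+M}-y_j|\le C\Big(\frac{|y_j|}{\tau_j^2}+\frac{\omega_j}{\tau_j}\Big),\qquad\omega_{j+M}\le(1-c\varepsilon_j^{2/3})\omega_j+\frac{C|y_j|}{\tau_j}. \tag{15}$$

The boundedly many earlier steps each have norm at most $e$.

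**Convergence.** Put $U_j=C_1\tau_j^{-1/3}\omega_j$, with $C_1$ a large constant. Equation 15 gives

$$|y_{j+M}-y_j|+U_{j+M}\le U_j+C\tau_j^{-4/3}|y_j|.$$

Since $\sum\tau_j^{-4/3}=O(1)$, the sequence $|y_j|+U_j$ is bounded. Equation 15 then shows that $\omega_j$ is bounded. Summing the last display in steps of $M$, and using Equation 14 for the indices in between, shows that $y_j$ has a limit $L_{k,m}(v)$, with

$$y_j=L_{k,m}(v)+O(\tau_j^{-1/3})\qquad(j\ge m). \tag{16}$$

We also have $\varepsilon_j\ge c/(j+1)$ and $\tau_j\ge j+1$. Iterating Equation 15 from about $j/2$ to $j$ therefore gives $\omega_j=O((j+1)^{-1/3})$ for $j\ge2m$.

**The entry at 0.** We use the hitting time theorem (van der Hofstad and Keane 2008). For a walk with independent steps $\xi_i$ distributed as $\xi$, it says that the probability of first reaching $-1$ from $h$ at time $l$ is $\frac{h+1}l\mathbb P(\xi_1+\cdots+\xi_l=-h-1)$. Let $P_0$ be the matrix $A_\varepsilon$ with $\varepsilon=0$. Then

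$$P_0^{\,l}(0,h)=e\,\frac{h+1}{l+1}\,\mathbb P(\xi_1+\cdots+\xi_{l+1}=-h-1).$$

The sum of the steps has variance $l+1$ and largest point probability $O((l+1)^{-1/2})$. Hence row 0 of $P_0^{\,l}$ has $\ell^2$ norm $O((l+1)^{-3/4})$.

Suppose that $j\ge4m$ and that $j$ exceeds a large absolute constant. Let $d=\lfloor\varepsilon_j^{-2/3}\rfloor$, so that $1\le d\le Cj^{2/3}\le j/2$. Over the last $d$ steps $\varepsilon_i\asymp\varepsilon_j$, so the product of the factors $1/\lambda(\varepsilon_i)$ is $O(1)$. Also $A_\varepsilon\le P_0$ entrywise. Iterating Equation 14 over these steps gives

$$|w_j(0)|\le Cd^{-3/4}\omega_{j-d}+\frac Cj\sum_{l<d}(l+1)^{-3/4}=O(\varepsilon_j^{1/2}j^{-1/3}).$$

Since $B(q_j)\asymp\varepsilon_j^{1/2}$, this and Equation 16 prove Equation 13. In the remaining cases $j+1=O(m+1)$, and Equation 13 follows from $\|x_j\|=O(1)$ and $B(q_j)\ge c(j+1)^{-1/2}$.

**Positivity.** If $v\ge0$, then every $y_j\ge0$, so $L_{k,m}(v)\ge0$. Fix $k$. For large $m$, Equation 16 gives $L_{k,m}(f_m)=1/\beta_m+O(m^{-1/3})>0$. Thus $L_{k,m}$ is the inner product with a nonzero nonnegative vector. All entries of $\hat A_{m-1}\cdots\hat A_0v_0$ are positive, so

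$$L_{k,0}(v_0)=L_{k,m}(\hat A_{m-1}\cdots\hat A_0v_0)>0.$$

Finally, $v_0$ and $\varepsilon_0=\log2$ do not depend on $k$. Equation 16 at $j=0$ gives $L_{k,0}(v_0)\to\langle v_0,g_0\rangle>0$ as $k\to\infty$. Hence the lower bound is uniform in $k$. ∎

### 5.4 Proof of Theorem 2

For $m<n$, Lemmas 1, 3 and 4 give

$$\binom nm\frac{D_k(m,n)}{W_k(n)}=\frac{L_{k,m}(v_m)+O\big((m+1)n^{-1/3}\|v_m\|\big)}{m!\prod_{j<m}s_j\mu(q_j)}.$$

The case $m=0$ proves the first part of Equation 7, with $\Lambda_k=L_{k,0}(v_0)$.

Since $s_j\ge j+1$ and $\mu\ge1$, the denominator is at least $(m!)^2$. Since $S_k(m)\le(m+1)s_m$, we have $\|v_m\|\le2^me^{m+1}$. We may therefore multiply by $S_{k+1}(m)\le2^m$ and sum over $m$, with bounds independent of $k$. The term $m=n$ of Equation 5 is at most $2^n$, which is negligible because $W_k(n)\ge c\,n!/\sqrt n$. This proves the second part of Equation 7, with

$$\Lambda'_k=\sum_{m\ge0}\frac{S_{k+1}(m)\,L_{k,m}(v_m)}{m!\prod_{j<m}s_j\mu(q_j)}\in[\Lambda_k,C].\qquad∎$$

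## 6. COMPARING THE NUMBERS OF BAYESIAN NETWORK AND MARKOV BLANKET STRUCTURES

Let $R(n)=BN(n)/MB(n)$ and $R_k(n)=BN_k(n)/MB_k(n)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $n\to\infty$.*

(a) *There is $\eta<1$ such that $R(n)=\kappa\,n2^n\big(1+O(\eta^n)\big)$.*

(b) *If $k\ge n/2-O(\sqrt n)$, then*

$$R_k(n)\sim\frac{\kappa\,n2^n}{\Phi\big((2k-n)/\sqrt n\big)}.$$

(c) *If $k\to\infty$ and $k\le n/2$, then*

$$R_k(n)\sim2\kappa\,k\Big(1-\frac kn\Big)\frac{\binom{n-2}{k-1}}{S_{k-1}(n-2)}\cdot\frac{n!\,e^{2k-2+J}}{(k-1)^n},$$

*where*

$$J=\sum_{j=2k}^n\log\frac{\mu\big(\frac{k-1}j\big)}{\mu\big(\frac{k-2}{j-1}\big)}=O\big((n/k)^{1/3}\big).$$

(d) *For fixed $k\ge3$ there is a constant $c_k>0$ such that*

$$R_k(n)\sim c_k\,\frac{n!\,n^{7/6}}{(k-1)^n}\exp\Big(-\sigma\big[(k-1)^{2/3}-(k-2)^{2/3}\big]n^{1/3}\Big).$$

*For $k=2$ the same formula holds with $13/6$ in place of $7/6$. For $k=1$ we have exactly $R_1(n)=((n+1)/2)^{n-2}$.*

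*Proof of (a).* Equation 2 and the unrestricted form of Equation 5 give

$$\sum_{n\ge0}\frac{MB(n+1)\,x^n}{n!\,2^{\binom n2}}=\frac{E(2x,1/2)}{E(-x,1/2)}.$$

Subtract the simple pole at $\rho$ from this function and from Equation 2. Up to factors $1+O(\eta^n)$, we obtain $MB(n)/BN(n-1)=E(2\rho,1/2)$ and $BN(n)/BN(n-1)=n2^{n-1}/\rho$. Dividing proves (a). ∎

*Proof of (b) and (c).* In both cases $K=k-1\to\infty$. Put $N=n-2$ and $\psi=\log\mu$. Since $S_{k-2}(j)=q_js_{j+1}$, Equation 6 gives

$$\frac{W_k(n)}{W_{k-1}(n-1)}=n\,\mu(\tfrac12)\,\frac{B(q_{n-1})}{B(\bar q_{n-2})}\,e^{J^*}\prod_{j<N}\frac1{q_j},\qquad J^*=\sum_{j=1}^N\big(\psi(q_j)-\psi(\bar q_{j-1})\big).$$

By Equation 9 and Lemma 2, $\bar q_{j-1}/q_j=1+O(1/k)$. The quotient of values of $B$ therefore tends to 1.

To identify the constant, take $n=k$. Then the limit on parents has no effect, $J^*=0$, and the product equals $2^{n-2}$. Theorem 2 and part (a) show that $\mu(\frac12)\Lambda_k/\Lambda'_{k-1}\to4\kappa$.

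Now let $G(q)=-\log(4q(1-q))$. Since $\prod_{j<N}(1-q_j)=1/S_K(N)$, we have, whenever $n,k\to\infty$,

$$R_k(n)\sim4\kappa n\,\frac{4^N}{S_K(N)}\exp\Big(J^*+\sum_{j<N}G(q_j)\Big). \tag{17}$$

We compare $q_j$ with $p_j=K/j$. Put $z_j=1-2q_j=\binom jK/S_K(j+1)$. For $j>K$ we have $(1-p_j)z_j=(1-q_j)z_{j-1}$, which rearranges to

$$p_j-q_j=\frac{2(1-q_j)(q_{j-1}-q_j)}{z_j}. \tag{18}$$

Thus $q_j\le p_j$, and so $z_j\ge(j-2K)/j$. Lemma 2 then gives

$$0\le p_j-q_j\le\frac{Cq_j}{j-2K}\qquad(j>2K). \tag{19}$$

**The sum of $G(q_j)$.** Let $j_0=2K+\lceil t_0\sqrt K\rceil$, with $t_0\ge1$ fixed. In case (b), choose $t_0$ so that $N\le j_0$. By Equation 19 and monotonicity, $z_j=O(K^{-1/2})$ for $j\le j_0$. By the central limit theorem,

$$\prod_{j\le j_0}(1+z_j)=\frac{2^{j_0+1}}{S_K(j_0+1)}=O(1).$$

Hence $\sum_{j\le j_0}z_j=O(1)$. Since $G(q_j)=-\log(1-z_j^2)$, we get $\sum_{j\le j_0}G(q_j)=O(K^{-1/2})$. A direct estimate also gives $\sum_{2K<j\le j_0}G(p_j)=O(K^{-1/2})$.

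For $j>j_0$, use $G'(q_j)=-z_j/(q_j(1-q_j))$ and $G''(q)=O(q^{-2})$. Equations 18 and 19 and Lemma 2 give

$$G(q_j)-G(p_j)=2\log\frac{q_{j-1}}{q_j}+O\big((j-2K)^{-2}\big).$$

In case (c), put $\alpha=k/n$. Then $q_{N-1}\sim p_N\sim\alpha$, and telescoping yields

$$\exp\sum_{j<N}G(q_j)\sim\frac{1-\alpha}\alpha\prod_{j=2K+1}^N\frac{j^2}{4K(j-K)}. \tag{20}$$

**The sum $J^*$.** By Lemma 3, $\psi'$ is continuous on $(0,1/2]$ and is $O(q^{-1/3})$. Fix $u\ge3$. By Equation 9, the partial sum of $J^*$ up to any index $i\le uK$ is a Riemann sum with mesh $O(1/k)$. It equals

$$\int_{q_i}^{1/2}\psi'(q)\,\frac{1-q}q\,dq+o(1).$$

In case (b), $q_N\to1/2$, so $J^*=o(1)$. Equation 17 and the central limit theorem now prove (b).

In case (c), let $\bar p_j=(K-1)/j$. The numbers $p_j$ and $\bar p_j$ also satisfy Equation 9. Hence the partial sums of $J$ and $J^*$ up to $\min(N,uK)$ are Riemann sums for the same integral, with endpoints differing by $o(1)$. For $j>uK$, Equation 19, applied with $K$ and with $K-1$, shows that corresponding terms differ by $O(K^{2/3}j^{-5/3})$. These differences sum to $O(u^{-2/3})$.

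The $j$th term of $J$ is $O(K^{-1/3}j^{-2/3})$. Its last two terms are therefore negligible, and $J=O((n/k)^{1/3})$. Letting $u\to\infty$ gives $J^*=J+o(1)$.

Finally, Stirling's formula gives

$$4^N\prod_{j=2K+1}^N\frac{j^2}{4K(j-K)}=\binom NK\frac{N!}{K^N}\Big(\frac{K!\,(4K)^K}{(2K)!}\Big)^2\sim\binom NK\frac{N!\,e^{2K}}{2K^N}.$$

Substituting this and Equation 20 into Equation 17 proves (c). ∎

*Proof of (d).* For fixed $k\ge2$,

$$s_j=\frac{(j+1)^K}{K!}\Big(1-\frac{\binom K2}j+O(j^{-2})\Big),\qquad\varepsilon_j=\frac Kj+O(j^{-2}).$$

Lemma 3(i) gives

$$\log\mu(q_j)=1-\frac\sigma3\Big(\frac Kj\Big)^{2/3}+\frac{7K}{6j}+O(j^{-7/6}).$$

The errors are summable, and $\sqrt n\,B(q_{n-1})$ has a positive limit. Hence $W_k(n)$ is asymptotic to a positive constant times

$$(n!)^k\Big(\frac e{(k-1)!}\Big)^n\exp\big(-\sigma(k-1)^{2/3}n^{1/3}\big)\,n^{\nu_k},\qquad\nu_k=\frac{7(k-1)}6-\binom k2-\frac12. \tag{21}$$

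For $k\ge3$, Theorem 2 gives $R_k(n)\sim(\Lambda_k/\Lambda'_{k-1})W_k(n)/W_{k-1}(n-1)$. The claim follows because $(k-1)+\nu_k-\nu_{k-1}=7/6$.

For the two remaining cases, Cayley's formula for rooted forests gives $D_1(m,n-1)=(m+1)n^{n-2-m}$. By Equation 5 and dominated convergence,

$$MB_2(n)\sim n^{n-2}\sum_{m\ge0}\frac{(m+1)S_2(m)}{m!}=7e\,n^{n-2}.$$

Together with $\nu_2=-1/3$, this proves the case $k=2$. For $k=1$, we have $BN_1(n)=(n+1)^{n-1}$ and $MB_1(n)=\sum_m\binom{n-1}m(m+1)=(n+1)2^{n-2}$. ∎

**Table 1:** The ratio without a limit, its approximation from Theorem 3(a), and the counts and ratio with at most two parents per node.

| $n$ | $R(n)$ | $\kappa n2^n$ | $BN_2(n)$ | $MB_2(n)$ | $R_2(n)$ |
|---|---|---|---|---|---|
| 4 | 3.55 | 3.17 | 443 | 107 | 4.14 |
| 5 | 8.21 | 7.91 | 13,956 | 1,008 | 13.85 |
| 6 | 19.21 | 18.99 | 695,902 | 11,907 | 58.44 |
| 7 | 44.48 | 44.32 | 50,741,797 | 169,984 | 298.5 |
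| 8 | 101.41 | 101.30 | 5,111,573,805 | 2,854,035 | 1,791 |

Table 1 shows that a limit on parents affects the ratio even in small domains. Without a limit, the approximation quickly becomes accurate. At $n=22$, both $\kappa n2^n$ and the ratio tabulated by Visweswaran and Cooper round to 4,564,381.

Every sequence of limits $k(n)$ has a subsequence that is constant or tends to infinity. Also, $1/k\le\binom{n-2}{k-1}/S_{k-1}(n-2)\le1$ when $k\le n/2$. Parts (c) and (d) therefore imply that, uniformly for $2\le k\le n/2$,

$$\log R_k(n)=n\log\frac n{e(k-1)}+2k+O\big((n/k)^{1/3}+\log n\big). \tag{22}$$

In particular, if $k/n\to\alpha\in(0,1/2]$, then $R_k(n)^{1/n}\to e^{2\alpha-1}/\alpha$. This rate equals 2 at $\alpha=1/2$ and increases without bound as $\alpha$ decreases to 0.

## 7. SUMMARY

We have counted MB structures under an arbitrary limit $k$ on the number of parents, and we have given asymptotic formulas for MB and BN structures that are uniform in $k$. Without a limit, the ratio of BN structures to MB structures is asymptotic to $\kappa n2^n$, which proves and sharpens the observation of Visweswaran and Cooper. The ratio departs from this value in a window of width $\sqrt n$ around $k=n/2$. For fixed $k\ge2$ it equals $n!/(k-1)^n$ up to a subexponential factor, which we have determined.

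The leading constants in the ratio are explicit whenever $k\to\infty$. For fixed $k\ge2$ they are given by convergent limits, and we do not have closed forms for them. Measured by the size of the search space, the gain from searching only among MB structures is far greater under the small parent limits used in practice than the unrestricted count suggests.
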